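# THE DIFFERENTIAL INEQUALITY OF AN ESTIMATION PROBLEM WITHOUT ELLIPTICITY

Claude

*Autonomous unpublished manuscript*

## I. MOTIVATION

Brown (1988, Theorems 1 and 3) characterized admissibility relative to a first order quadratic risk operator: the admissible functions are the generalized Bayes functions whose priors pass a variational test. He assumed that the matrix $A$ of leading coefficients is square and non-singular. Here $A$ is any continuously differentiable matrix, of any shape and of any rank, which may vary from point to point.

The main result is that Brown's complete class theorem holds if and only if the orbits of the vector fields forming $A$ satisfy a condition of strong ergodicity. When the condition fails, the generic admissible function is not generalized Bayes. The variational test extends to every such $A$, and so does a construction which produces an admissible improvement of any locally square integrable function. Admissibility always refers to the differential operator, and not to an exact finite sample risk.

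### 1. RISK OPERATORS WITH NUISANCE PARAMETERS.

Let $Y$ be $k$-variate normal with mean $\theta$ and covariance matrix $\sigma^2V(\theta)$. Suppose that only $\theta_1,\dots,\theta_m$ are to be estimated, under squared error. Compare the estimator with coordinates $Y_i+\sigma^2\gamma_i(Y)$ to the one with coordinates $Y_i$. If $\gamma$ and its first derivatives are bounded and continuous, Stein's identity shows that the risks differ by $\sigma^4\{R_0\gamma(\theta)+o(1)\}$ as $\sigma\to0$, where
$$R_0\gamma=2\sum_{i\le m}\sum_{j\le k}V_{ij}\frac{\partial\gamma_i}{\partial x_j}+\|\gamma\|^2. \tag{1.1}$$
The leading matrix consists of the first $m$ rows of $V$. Thus Brown's hypothesis fails as soon as there is a nuisance parameter. The operator then differentiates along $m$ vector fields only, and these need not lead from one point to every other.

### 2. BAYES PROCEDURES AND EARLIER WORK.

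The link between admissibility and elliptic equations goes back to Brown (1971). Second order versions are due to Ghosh and Sinha (1981) for one parameter, and to Levit (1985) and Hartigan (2010) for several. DasGupta and Strawderman (1997) use the associated Riccati equation, and Roshka (2026) gives geometric tests for Brown's recurrence condition. All of these concern elliptic problems.

In analysis the corresponding subject is criticality theory, in which the square root of the prior is the ground state. See Pinchover and Tintarev (2006), and, for singular potentials, Jaye, Maz'ya and Verbitsky (2011). Takeda and Uemura (2021) and M. Schmidt (2021) treat abstract forms. The latter isolates a possible third case, with neither a Hardy inequality nor a ground state, and notes that he has no concrete irreducible example of it. He also relates completeness of the energy space to weak Poincaré inequalities by the closed graph theorem.

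The condition used below comes from ergodic theory. K. Schmidt (1980, Proposition 2.3) proved that a countable non-singular equivalence relation is strongly ergodic if and only if its circle valued coboundaries form a closed set; see Houdayer, Marrakchi and Verraedt (2017, Proposition 2.2). The equivalence of (a) and (c) in Theorem 1 is an analogue of this for orbits of varying dimension, without ergodicity. What appears to be new is that this property is exactly what the complete class theorem requires.

### 3. PLAN OF THE PAPER.

Part II states the results and gives examples. Part III applies them to (1.1). With one parameter of interest and any $C^1$ positive definite $V$, the complete class theorem holds and there is an explicit integral test. With two parameters of interest the theorem can fail. The proofs of the theorems are in Part IV.

## II. MAIN RESULTS AND EXAMPLES

### 4. DESCRIPTION OF THE PROBLEM.

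Let $\Omega\subset\mathbb R^k$ be open and let $m\ge1$. For $\gamma:\Omega\to\mathbb R^m$ put
$$R_0\gamma=2\sum_i a_i\gamma_i+2\sum_{i,j}a_{ij}\frac{\partial\gamma_i}{\partial x_j}+\gamma'B\gamma .$$
The following assumptions are in force throughout.

* The $m\times k$ matrix $A=(a_{ij})$ is $C^1$.
* The $a_i$ are locally square integrable.
* $B$ is Borel, symmetric and positive definite, and $B$ and $B^{-1}$ are locally bounded.

Write $|v|_B^2=v'Bv$ and $|v|_*^2=v'B^{-1}v$. Let $X_i=\sum_j a_{ij}\,\partial/\partial x_j$, $X=(X_1,\dots,X_m)'$ and $c_i=a_i-\operatorname{div}X_i$. Let $\mathcal F=L^2_{\rm loc}(\Omega;\mathbb R^m)$, and let $\Phi$ be the set of non-negative functions in $C_c^\infty(\Omega)$. For $\gamma\in\mathcal F$ and $\varphi\in\Phi$ define
$$(R_0\gamma,\varphi)=\int\{2\gamma'(c\varphi-X\varphi)+|\gamma|_B^2\,\varphi\}\,dx. \tag{4.1}$$
Say that $\tilde\gamma\in\mathcal F$ is *as good as* $\gamma$ if $(R_0\tilde\gamma,\varphi)\le(R_0\gamma,\varphi)$ for all $\varphi\in\Phi$. Call $\gamma$ *admissible* if no other element of $\mathcal F$ is as good as $\gamma$. By strict convexity and mollification this agrees with Brown's definition. To each $\gamma$ we attach
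$$b=B\gamma+c. \tag{4.2}$$

Let $T^i_t$ be the local flow of $X_i$. The *orbit* of $x$ is the set of points reached from $x$ by finitely many of these flows, run forward or backward. For a real Borel function $v$ we write $Xv=F$ if, for each $i$,
$$v(T^i_tx)-v(x)=\int_0^tF_i(T^i_sx)\,ds \tag{4.3}$$
for almost every $(t,x)$ in the domain of the flow, the integral converging absolutely. Let $\mathcal W$ be the space of those $v$ for which $Xv\in\mathcal F$.

A function $\gamma\in\mathcal F$ is *generalized Bayes* if there is a Borel $g:\Omega\to(0,\infty)$ with $X\log g=b$, that is,
$$\gamma=\gamma_g=B^{-1}(X\log g-c). \tag{4.4}$$
No integrability is required of $g$. For smooth $g$ this is Brown's formula $-B^{-1}D^*g/g$. For smooth $g\ge0$ we use (4.4) on $\{g>0\}$, and put
$$\Delta_\gamma(g)=\int_{\{g>0\}}|\gamma_g-\gamma|_B^2\,g\,dx,\qquad I_\gamma(u)=\int|2Xu-bu|_*^2\,dx. \tag{4.5}$$
For $\varphi\in\Phi$ the number $\Delta_\gamma(\varphi)$ is finite, because $\|\nabla\varphi\|^2\le C\varphi$. Completing the square in (4.1) gives
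$$(R_0\gamma-R_0\tilde\gamma,\varphi)=\Delta_\gamma(\varphi)-\Delta_{\tilde\gamma}(\varphi). \tag{4.6}$$

Fix a probability $P$ on $\Omega$ with a positive continuous density. Convergence in measure refers to $P$, and does not depend on its choice. A Borel function is *invariant* if it is constant on orbits after removal of a null set. A sequence of Borel functions $f_n:\Omega\to[0,1]$ is *asymptotically invariant* if there is a conull set $\Omega_0$ such that $f_n(x)-f_n(x')\to0$ whenever $x,x'\in\Omega_0$ lie in the same orbit.

**Condition (S).** *For every asymptotically invariant sequence $(f_n)$ there are invariant functions $e_n$ such that $f_n-e_n\to0$ in measure.*

This is strong ergodicity relative to the invariant sets. It depends only on the partition of $\Omega$ into orbits.

### 5. MAIN RESULTS.

**Theorem 1.** *The following are equivalent.*

*(a) Condition (S) holds.*

*(b) Every admissible $\gamma\in\mathcal F$ is generalized Bayes.*

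*(c) The generalized Bayes functions form a closed subset of $\mathcal F$.*

*The admissible functions form a non-empty, completely metrizable subspace of $\mathcal F$. If (S) fails, those which are generalized Bayes are of the first category in this subspace.*

*Whether or not (S) holds, for every admissible $\gamma$ there is a function $v$, Borel on each orbit but not necessarily measurable on $\Omega$, which satisfies (4.3) with $F=b$.*

So an admissible function always has a prior on each orbit. Condition (S) says exactly when these priors can always be normalized so as to form a measurable density.

Call the orbits *separated* if there is a Borel map $\Pi$, from a conull set to a standard Borel space, such that $\Pi(x)=\Pi(x')$ if and only if $x$ and $x'$ lie in the same orbit.

**Corollary 1.** *If the orbit of almost every point is locally closed, the orbits are separated. If the orbits are separated, (S) holds, and so every admissible function is generalized Bayes.*

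This covers matrices of rank $k$ and smooth bracket generating fields, whose orbits are open. It also covers constant matrices of any rank.

To prepare for the next theorem, call $p$ *adapted* to $\gamma$ if $p=\sum_i\psi_i>0$ is a locally finite sum of members of $\Phi$ with $\sum_i\Delta_\gamma(\psi_i)<\infty$. Such a $p$ is obtained by scaling down the terms of a partition of unity. If $\tilde\gamma$ is as good as $\gamma$, its average gain under $p$ is
$$G(\tilde\gamma)=\sum_i(R_0\gamma-R_0\tilde\gamma,\psi_i).$$

**Theorem 2.** *Let $\gamma\in\mathcal F$, let $p$ be adapted to $\gamma$, and put*
$$\kappa=\inf\{\Delta_\gamma(g):g\in p+\Phi\}.$$
*Then $\kappa<\infty$, and there is a $\gamma^*\in\mathcal F$ such that*
$$\int|\gamma_g-\gamma^*|_B^2\,p\,dx\le\Delta_\gamma(g)-\kappa\qquad\text{for all }g\in p+\Phi. \tag{5.1}$$
*The function $\gamma^*$ is admissible and as good as $\gamma$. It is the unique maximizer of $G$ among the functions as good as $\gamma$, and $G(\gamma^*)=\kappa$. In particular, $\gamma$ is admissible if and only if $\kappa=0$.*

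Theorem 2 does not require (S), and neither do the following two tests.

**Theorem 3.** *A generalized Bayes function $\gamma_g\in\mathcal F$ is admissible if and only if there are Borel functions $h_n:\Omega\to[0,1]$ of compact support, having derivatives $Xh_n$ in the sense of (4.3), such that*

*(i) each $h_n^2g$ is bounded;*

*(ii) $h_n\to1$ almost everywhere;*

*(iii) $\int|Xh_n|_*^2\,g\,dx\to0$.*

*Suppose that $U$ is open and relatively compact in $\Omega$, that $g$ is bounded on $U$, and that $U$ meets the orbit of almost every point. Then (ii) may be replaced by the condition $h_n=1$ on $U$.*

Now let $\Pi$ be any Borel map into a standard Borel space which is constant on orbits off a null set. Disintegrate Lebesgue measure as $dx=\int\mu_\zeta\,\nu(d\zeta)$, with $\mu_\zeta$ locally finite and carried by $\Pi^{-1}(\zeta)$. Let $I^\zeta_\gamma$ be $I_\gamma$ with $\mu_\zeta$ in place of $dx$.

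**Theorem 4.** *A function $\gamma\in\mathcal F$ is admissible if and only if, for $\nu$-almost every $\zeta$,*
$$\inf\{I_\gamma^\zeta(u):u\in C_c^\infty(\Omega),\ u\ge1\text{ on }K\}=0\quad\text{for every compact }K\subset\Omega. \tag{5.2}$$
*In particular, when the orbits are separated, admissibility is decided one orbit at a time.*

### 6. DISCUSSION.

Suppose that $\Omega=\mathbb R^k$ and that $A$ is non-singular. There is then one orbit, so every admissible function is some $\gamma_g$. Poincaré's inequality, applied to truncations of $\log g$, shows that $\log g\in H^1_{\rm loc}$ with gradient $A^{-1}b$. Hence $g$ is $C^1$ when $b$ is continuous. Moreover $|Xh|_*^2=(\nabla h)'A'B^{-1}A(\nabla h)$, and (i) is automatic when $g$ is locally bounded. Brown's Theorems 1 and 3 are thus recovered. Example 1 shows that these two provisos, on $b$ and on $g$, cannot simply be omitted from his statements.

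Brown (1988, Section 6) points out that his theory supplies no way of writing down an improvement of a function which is not generalized Bayes. Hartigan (2010), in the smooth elliptic case, finds a prior with the same risk, though not necessarily an admissible one. Theorem 2 obtains an admissible improvement from a convex minimization, with the error bound (5.1) and the exact gain $\kappa$. Its last sentence is a form of the condition of Blyth (1951) and Stein (1955), and the duality behind it is that of the restricted Bayes problem of Hodges and Lehmann (1952). Theorem 3 is the counterpart of the recurrence criterion for Dirichlet forms (Fukushima, Oshima and Takeda 2011, Section 1.6). Brown's barrier criteria, his Theorem 4, are not extended here.

### 7. EXAMPLES.

In these examples $a=0$ and $B=I$.

**Example 1.** Let $A=I$. For $k=1$ and $g=e^{-|x|}$, Theorem 3 shows that $\gamma_g$ is admissible, although $g$ is not differentiable.

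Next let $k\ge3$ and $g=\|x-x_0\|^{-s}$, with $\|x_0\|>1$ and $k-2<s<k$. Ordinary cutoffs at radius $n$ satisfy (ii) and (iii), and $g$ is bounded on the unit ball. But
$$R_0\gamma_g=s\{s-2(k-2)\}\|x-x_0\|^{-2},$$
and this is made smaller by taking $s=k-2$. So (i) is needed.

**Example 2.** Let $\Omega=\mathbb C^2$ and $m=1$, and let $X$ generate
$$T_t(z_1,z_2)=(e^{it}z_1,e^{i\alpha t}z_2),\qquad\alpha\text{ irrational}.$$
The coefficients of $X$ are linear, and $b=\gamma$. Take for $P$ the standard normal law.

Choose integers $r_n$ and $q_n\ge1$ with $\delta_n=q_n\alpha-r_n\to0$. Put $\xi_n=r_n\arg z_1-q_n\arg z_2$, so that $\xi_n\circ T_t=\xi_n-\delta_nt$ modulo $2\pi$. Then $f_n=(1+\cos\xi_n)/2$ is asymptotically invariant. The map $T_{\pi/\delta_n}$ preserves $P$, fixes invariant functions, and turns $f_n$ into $1-f_n$. So (S) would force $\cos\xi_n\to0$ in measure, which is false. By Theorem 1 the complete class theorem fails for every irrational $\alpha$.

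The classical device of Liouville numbers gives an explicit instance. Let $q_1=2$, $q_{n+1}=2^{q_n}$ and $\alpha=\sum1/q_n$, and let $r_n/q_n$ be the $n$th partial sum. Then $\delta_n\sim q_n/q_{n+1}$. Put
$$\gamma=\sum_n\delta_n\sin\xi_n=\sum_nX\cos\xi_n .$$
This function is bounded, and is real analytic where $z_1z_2\ne0$.

To see that it is admissible, let $\chi\in\Phi$ be radial and put $u_N=\chi\exp\{\frac12\sum_{n\le N}(1+\cos\xi_n)\}$. Then $u_N\ge\chi$ and
$$I_\gamma(u_N)\le C_\chi e^{2N}\Big(\sum_{n>N}\delta_n\Big)^2\to0 .$$
Admissibility follows from Lemma 2 below.

To see that it is not generalized Bayes, let $t_n=\pi q_{n+1}/q_n$. For $n\ge3$ the map $T_{t_n}$ fixes $z_1$ and rotates $z_2$ through $\beta_n=t_n\delta_n/q_n\sim\pi/q_n$. It changes $\xi_n$ by $-\pi+o(1)$. Modulo $2\pi$, its changes to all the other $\xi_j$ total at most $\sum_{j<n}q_j\beta_n+\sum_{j>n}\delta_jt_n$, which tends to $0$. Therefore
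$$\int_0^{t_n}\gamma(T_sx)\,ds=-2\cos\xi_n(x)+o(1). \tag{7.1}$$
Suppose $Xv=\gamma$. Both sides of (4.3) are continuous in $t$ for convergence in measure, so the left side of (7.1) equals $v\circ T_{t_n}-v$ almost everywhere. This tends to $0$ in measure, since the rotations $T_{t_n}$ tend to the identity. That contradicts (7.1).

**Example 3.** Let $\Omega=\mathbb C^4$ and $m=3$. Let $X_j$ rotate $z_j$ at unit speed and $z_4$ at speed $\alpha_j$, where $1,\alpha_1,\alpha_2,\alpha_3$ are rationally independent. Almost every orbit is a copy of $\mathbb R^3$ on which $R_0\gamma=2\nabla\cdot\gamma+\|\gamma\|^2$. On each such orbit the James–Stein function improves on $0$. Nevertheless $0$ is admissible on $\Omega$ by Theorem 3, because radial cutoffs satisfy $Xh=0$. So admissibility cannot in general be decided one orbit at a time.

## III. STATISTICAL APPLICATIONS

### 8. ONE PARAMETER OF INTEREST.

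Consider (1.1) on $\mathbb R^k$, with $m=1$ and with $V$ positive definite and $C^1$. Here $X=\sum_jV_{1j}\,\partial/\partial x_j$. Let $(t_-(x),t_+(x))$ be the lifetime of the trajectory through $x$, and put $w_x(t)=\exp\int_0^t\gamma(T_sx)\,ds$.

**Corollary 2.** *In this problem every admissible function is generalized Bayes. A function $\gamma\in\mathcal F$ is admissible if and only if*
$$\int_{t_-(x)}^0\frac{dt}{w_x(t)}=\int_0^{t_+(x)}\frac{dt}{w_x(t)}=\infty\quad\text{for almost every }x. \tag{8.1}$$

PROOF. Since $Xx_1=V_{11}>0$, the coordinate $x_1$ increases strictly along each trajectory. A trajectory therefore has no limit point at either end, for $x_1$ would be constant along the trajectory through such a point. So the orbits are closed embedded curves, and Corollary 1 applies.

Use Theorem 4 with a map $\Pi$ which separates the orbits. For rational $q$, the trajectories meeting $\{x_1=q\}$ are parametrized diffeomorphically by $(t,y)\mapsto T_ty$, with $y_1=q$. The Jacobian is $V_{11}(y)J(t)$, where $J(t)=\exp\int_0^t\operatorname{div}X(T_sy)\,ds$. Hence almost every $\mu_\zeta$ is a multiple of $J\,dt$.

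Since $b=\gamma-\operatorname{div}X$, the substitution $u=h\exp(\frac12\int_0^tb)$ turns $I^\zeta_\gamma(u)$ into a multiple of $\int\dot h^2w_y\,dt$. As the curve is closed and embedded, any compactly supported $H^1$ function on it can be approximated in $H^1$ by restrictions of members of $C_c^\infty(\mathbb R^k)$. The least value of $\int\dot h^2w_y\,dt$ for a passage from $1$ to $0$ across an interval is the reciprocal of $\int dt/w_y$ over that interval. Thus (5.2) is equivalent to (8.1). $\square$

This is the test of Ghosh and Sinha (1981), applied along each trajectory. In particular $\gamma=0$, which corresponds to the estimator $Y_1$, is admissible for (1.1) exactly when almost every trajectory of $X$ exists for all time.

### 9. TWO PARAMETERS OF INTEREST.

Let $\theta=(\theta_1,\theta_2,z)\in\mathbb R^2\times\mathbb C^2$, and let $Z(z)\in\mathbb R^4$ be the vector field of Example 2. Let $C$ be the $2\times4$ matrix with rows $0$ and $\theta_1Z(z)'$, and put
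$$V=\begin{pmatrix}I_2&C\\C'&I_4+C'C\end{pmatrix}.$$
This matrix is positive definite and has polynomial entries. For $m=2$ the fields are $\partial/\partial\theta_1$ and $\partial/\partial\theta_2+\theta_1Z$. Their orbits are the products of $\mathbb R^2$ with the trajectories of $Z$. The functions $f_n$ of Example 2 show that (S) fails. By Theorem 1, the generic admissible function for (1.1) in this normal model is not generalized Bayes.

## IV. PROOFS

### 10. CALCULUS ALONG THE FIELDS.

By (4.3) and Fubini's theorem, a function $v$ having a derivative $Xv$ agrees almost everywhere, along almost every trajectory, with a locally absolutely continuous function. Hence $Xv$ is unique, and the usual rules for products, compositions, maxima and minima apply.

**Lemma 1.** *(a) If $F_n\to F$ in $\mathcal F$, then along a subsequence the corresponding integrals in (4.3) converge for almost every $(t,x)$. Consequently $\mathcal W$ is a complete metrizable vector space under convergence of $v$ in measure and of $Xv$ in $\mathcal F$.*

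*(b) If $u\in\mathcal W$ is bounded with compact support, its mollifications $u_\varepsilon$ satisfy $Xu_\varepsilon\to Xu$ in $L^2$.*

PROOF. The Jacobians of the flows are locally bounded above and away from zero. Hence the integrals converge locally in $L^1(dt\,dx)$, which gives (a).

For (b), multiply (4.3) by a test function $\eta(x)$, integrate in $x$, change variables, divide by $t$, and let $t\to0$. This gives $\int\eta\,X_iu=-\int u\operatorname{div}(\eta X_i)$, so $Xu$ is the distributional derivative. The lemma of Friedrichs (1944) states that, for $C^1$ coefficients and compactly supported $u\in L^2$, the commutator $X(u_\varepsilon)-(Xu)_\varepsilon$ tends to $0$ in $L^2$. $\square$

**Lemma 2.** *If $\gamma+\lambda$ is as good as $\gamma$, and $u\in\mathcal W$ is bounded with compact support, then*
$$\int u^2|\lambda|_B^2\,dx\le4I_\gamma(u).$$

PROOF. For $u\in C_c^\infty(\Omega)$, taking $\varphi=u^2$ in (4.1) gives
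$$\int u^2|\lambda|_B^2\le2\int u\lambda'(2Xu-bu).$$
This extends to the stated $u$ by Lemma 1(b) and dominated convergence. Now use the Cauchy–Schwarz inequality. $\square$

### 11. TWO LEMMAS ON ORBITS.

For a word $\omega=(i_1,\dots,i_N)$ put $T_\omega(t,x)=T^{i_N}_{t_N}\cdots T^{i_1}_{t_1}x$. This is a $C^1$ map on an open subset of $\mathbb R^N\times\Omega$. Let $d(x)$ be the largest rank of $\partial_tT_\omega(t,x)$ over all $\omega$ and $t$. The function $d$ is lower semicontinuous. Concatenation of words shows that it is constant on orbits.

The rank arguments below follow Sussmann (1973) and Stefan (1974). Lemma 3 is in the spirit of the results of Ramsay (1971) on removing null sets from measured groupoids.

**Lemma 3.** *Let $\approx$ be a Borel equivalence relation on $\Omega$ such that, for each $i$, $T^i_tx\approx x$ for almost every $(t,x)$. Then there is a conull Borel set $\Omega_0$ such that $x\approx x'$ whenever $x,x'\in\Omega_0$ lie in the same orbit.*

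PROOF. The maps $(t,x)\mapsto(t,T_\omega(t,x))$ preserve null sets. By induction on length, $T_\omega(t,x)\approx x$ for almost every $(t,x)$. Let $\Omega_0$ be the set of $x$ for which this holds for every $\omega$ and almost every $t$. It is Borel and conull.

Let $x$ and $x'=T_\omega(s^0,x)$ lie in $\Omega_0$, and put $d=d(x)=d(x')$. If $d=0$ then $x=x'$. Otherwise choose $\omega'$ and $t^0$ so that $\Lambda'(t)=T_{\omega'}(t,x')$ has rank $d$ at $t^0$. The map $\Lambda(s,t)=T_{\omega'}(t,T_\omega(s,x))$ has rank at most $d$ everywhere, and hence rank exactly $d$ near $(s^0,t^0)$.

By the rank theorem, $\Lambda$ is locally a submersion onto a $d$-dimensional $C^1$ manifold. The map $\Lambda'=\Lambda(s^0,\cdot)$ is locally a submersion onto an open part of the same manifold. Under a submersion, a subset of the image of positive measure has a preimage of positive measure. So almost every point of that open part is equivalent both to $x$ and to $x'$. $\square$

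In particular, $v$ is invariant if and only if $Xv=0$.

**Lemma 4.** *Let $(f_n)$ be asymptotically invariant. Along a subsequence there are $w_n\in\mathcal W$ such that $w_n-f_n\to0$ in measure and $Xw_n\to0$ in $\mathcal F$.*

PROOF. By a diagonal argument it is enough, given a compact $K\subset\Omega$ and $\varepsilon>0$, to find $w_n\in\mathcal W$ with
$$\limsup_n\{\|w_n-f_n\|_{L^2(K)}+\|Xw_n\|_{L^2(K)}\}\le\varepsilon .$$
The finitely many sets $M=\{x:d(x)=d\}$ are Borel unions of orbits. It therefore suffices to do this on one of them, with $w_n=0$ off $M$, and to add the results.

*Charts.* Let $x_0\in M$. Choose $\omega$ and $t^0$ at which the rank is $d$. Choose a linear map $\iota:\mathbb R^d\to\mathbb R^N$ such that $\partial_tT_\omega(t^0,x_0)\iota$ is injective, and put
$$\Psi(\tau,y)=T_\omega(t^0,\cdot)^{-1}\,T_\omega(t^0+\iota\tau,\,x_0+y).$$
Let $y$ range over a linear complement of the range of $\partial_\tau\Psi(0,0)$. Then $\Psi$ is a $C^1$ diffeomorphism from a product of small cubes onto a neighborhood $U$ of $x_0$. Each *plaque* $\{y=\text{const}\}$ lies in one orbit.

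On a plaque contained in $M$, every $X_i$ is tangent to the plaque. Otherwise $(\tau,s)\mapsto T^i_s\Psi(\tau,y)$ would have rank $d+1$ somewhere, contrary to $d(x_0+y)=d$. Hence $y$ is locally constant along trajectories in $U\cap M$.

Let $\bar f_n(x)$ be the average over $\tau$ of $f_n$ on the plaque through $x$. Then $\bar f_n$ is locally constant along those trajectories. For almost every $x\in U$, both $x$ and almost every point of its plaque lie in the conull set $\Omega_0$ of the definition of asymptotic invariance. By dominated convergence,
$$\bar f_n-f_n\to0\quad\text{almost everywhere on }U. \tag{11.1}$$

*Removing the smaller orbits.* The set $Z=\{x:d(x)<d\}$ is closed in $\Omega$ and is a union of orbits. Put $\rho=\operatorname{dist}(\cdot,Z)$ and $\eta=\min\{1,(\rho/r-1)_+\}$. If $Z$ is empty, put $\rho=\infty$ and $\eta=1$.

If $x\in K$ and $\rho(x)$ is small, a nearest point $z\in Z$ lies in a fixed compact subset of $\Omega$. For small $|t|$,
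$$\rho(T^i_tx)\le\|T^i_tx-T^i_tz\|\le(1+C|t|)\rho(x).$$
Thus $|X_i\rho|\le C\rho$ at almost every such $x$. For small $r$ it follows that $|X_i\eta|\le2C\,1_{\{r\le\rho\le2r\}}$ on $K$. We may therefore fix $r$ so that
$$\|X\eta\|_{L^2(K)}+\|1-\eta\|_{L^2(K\cap M)}\le\varepsilon. \tag{11.2}$$

*Patching.* The set $K_1=K\cap M\cap\{\rho\ge r\}$ is compact, because $\{x:d(x)\le d\}$ is closed in $\Omega$. Cover it by finitely many charts $U_\alpha$, with plaque averages $\bar f_n^\alpha$. Take non-negative $\chi_\alpha\in C_c^\infty(U_\alpha)$ whose sum is $1$ near $K_1$, and put
$$w_n=1_M\,\eta\sum_\alpha\chi_\alpha\bar f_n^\alpha .$$
Then $w_n\in\mathcal W$. Since $\sum X\chi_\alpha=0$ on $K_1$, we have on $K\cap M$
$$Xw_n=(X\eta)\sum\chi_\alpha\bar f^\alpha_n+\eta\sum(X\chi_\alpha)(\bar f_n^\alpha-f_n),$$
$$w_n-f_n=\eta\sum\chi_\alpha(\bar f_n^\alpha-f_n)-(1-\eta)f_n .$$
The required bound follows from (11.1), (11.2) and bounded convergence. $\square$

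### 12. PROOF OF THEOREM 2.

Write $\Delta=\Delta_\gamma$. This functional is homogeneous of degree one. For smooth $g,h\ge0$, the function $\gamma_{g+h}$ is the mean of $\gamma_g$ and $\gamma_h$ with weights $g$ and $h$. The analysis of variance identity gives
$$\Delta(g)+\Delta(h)=\Delta(g+h)+\int\frac{gh}{g+h}|\gamma_g-\gamma_h|_B^2\,dx, \tag{12.1}$$
and the same identity holds between the integrands. In particular $\kappa\le\Delta(p)\le\sum\Delta(\psi_i)<\infty$.

Let $\tilde\gamma$ be as good as $\gamma$, and let $g=p+\varphi$ with $\varphi\in\Phi$. Apply (4.6) to $g^N=\sum_{i\le N}\psi_i+\varphi$. By (12.1), the integrand of $\Delta(g^N)$ is dominated by the sum of the integrands of $\Delta(\varphi)$ and of all the $\Delta(\psi_i)$. The same is true for $\tilde\gamma$, and $\Delta_{\tilde\gamma}(\psi_i)\le\Delta(\psi_i)$. Dominated convergence gives $\Delta(g^N)\to\Delta(g)$ and
$$\Delta(g)=\Delta_{\tilde\gamma}(g)+G(\tilde\gamma)+(R_0\gamma-R_0\tilde\gamma,\varphi). \tag{12.2}$$

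Choose $g_n\in p+\Phi$ with $\Delta(g_n)\to\kappa$. The set $p+\Phi$ is convex and $g_n\ge p$, so (12.1) yields
$$\tfrac12\int|\gamma_{g_n}-\gamma_{g_l}|_B^2\,p\le\Delta(g_n)+\Delta(g_l)-2\kappa .$$
Hence $\gamma_{g_n}$ converges in this weighted norm to some $\gamma^*\in\mathcal F$. Passing to a subsequence, we may assume convergence almost everywhere as well.

Let $\varphi\in\Phi$ and $t>0$. Since $g_n+t\varphi\in p+\Phi$, (12.1) gives
$$\kappa\le\Delta(g_n)+t\Delta(\varphi)-t\int\frac{p\varphi}{p+t\varphi}|\gamma_{g_n}-\gamma_\varphi|_B^2 .$$
Let $n\to\infty$ using Fatou's lemma, divide by $t$, and let $t\downarrow0$. The result is $\Delta_{\gamma^*}(\varphi)\le\Delta(\varphi)$. By (4.6), $\gamma^*$ is as good as $\gamma$.

For $0<t<1$ the prior $(1-t)g_n+tp$ also lies in $p+\Phi$. Therefore
$$\kappa\le(1-t)\Delta(g_n)+t\Delta(p)-t(1-t)\int|\gamma_{g_n}-\gamma_p|_B^2\,p .$$
The same passage to the limit gives $\kappa\le\Delta(p)-\Delta_{\gamma^*}(p)$. By (12.2) with $\varphi=0$, this says that $\kappa\le G(\gamma^*)$.

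On the other hand, for every $\tilde\gamma$ as good as $\gamma$ and every $g\in p+\Phi$, (12.2) gives
$$\Delta(g)\ge\int|\gamma_g-\tilde\gamma|_B^2\,p+G(\tilde\gamma). \tag{12.3}$$
Taking $g=g_n$ shows that $G(\tilde\gamma)\le\kappa$, with equality only if $\tilde\gamma=\gamma^*$. So $G(\gamma^*)=\kappa$, and (12.3) becomes (5.1).

Any function as good as $\gamma^*$ is as good as $\gamma$ and has gain at least $\kappa$, so it equals $\gamma^*$. Thus $\gamma^*$ is admissible. Finally, $G(\gamma)=0$, so $\gamma=\gamma^*$ if and only if $\kappa=0$. $\square$

**Lemma 5.** *A function $\gamma\in\mathcal F$ is admissible if and only if, for every compact $K\subset\Omega$,*
$$\inf\{I_\gamma(u):u\in\Phi,\ u\ge1\text{ on }K\}=0 .$$

PROOF. Sufficiency follows from Lemma 2. If $\gamma$ is admissible then $\kappa=0$. The partial sums $g_n^N$ then give $\varphi\in\Phi$ with $\varphi\ge p$ on $K$ and $\Delta(\varphi)$ arbitrarily small. The functions $u=(\varphi+\varepsilon^2)^{1/2}-\varepsilon$ lie in $\Phi$ and tend uniformly to $\varphi^{1/2}$ as $\varepsilon\to0$. Also $I_\gamma(u)\to\Delta(\varphi)$, by dominated convergence. Multiply by a constant depending only on $\min_Kp$. $\square$

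### 13. PROOF OF THEOREM 1 AND COROLLARY 1.

Let $\mathcal A$ be the set of admissible functions. Let $\mathcal H$ be the closure of $X\mathcal W$ in $\mathcal F$, and put $\mathcal B=\{\gamma:b\in\mathcal H\}$. The map $\gamma\mapsto b$ is an affine homeomorphism of $\mathcal F$, which carries the generalized Bayes functions onto $X\mathcal W$. By truncation, cutting off and Lemma 1(b), the $\gamma_g$ with $g$ smooth and positive are dense in $\mathcal B$.

*Step 1. $\mathcal A$ is a dense $G_\delta$ subset of $\mathcal B$.*

By (5.1), every admissible $\gamma$ is a limit in $\mathcal F$ of functions $\gamma_{g_n}$ with $g_n$ smooth and positive. So $\mathcal A\subset\mathcal B$. For fixed $u\in\Phi$ the map $\gamma\mapsto I_\gamma(u)$ is continuous, so Lemma 5 shows that $\mathcal A$ is a $G_\delta$.

For density, let $g$ be smooth and positive and let $K$ be compact. Take $\chi\in\Phi$ with $\chi\le1$ and $\chi=1$ near $K$. Put $\psi_0=\chi g$. Let $\psi_1,\psi_2,\dots$ be $1-\chi$ times the terms of a partition of unity, scaled down so that $\sum_i\int\psi_i|\gamma_{\psi_i}|_B^2<\infty$. Then $p=\sum\psi_i$ is positive, and $\gamma_p=\gamma_g$ near $K$. Since $\gamma_p$ is the weighted mean of the $\gamma_{\psi_i}$,
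$$\sum\psi_i|\gamma_{\psi_i}-\gamma_p|_B^2\le\sum\psi_i|\gamma_{\psi_i}|_B^2 .$$
So $p$ is adapted to $\gamma_p$, and the corresponding $\kappa$ is at most $\Delta_{\gamma_p}(p)=0$. By Theorem 2, $\gamma_p\in\mathcal A$.

It follows that $\mathcal A$ is non-empty and completely metrizable, and that (c) implies (b).

*Step 2. (a) implies (c).*

Put $\|v\|_0=\inf E\min(|v-e|,1)$, where the infimum is over invariant $e$ and the expectation is under $P$. We claim that
$$v_n\in\mathcal W,\quad Xv_n\to0\text{ in }\mathcal F\quad\Longrightarrow\quad\|v_n\|_0\to0. \tag{13.1}$$
It suffices to prove this along some subsequence of any given subsequence. By Lemmas 1(a) and 3 we may then assume that $v_n(x)-v_n(x')\to0$ for all $x,x'$ in the same orbit and in a conull set.

Let $\mathcal I$ be the $\sigma$-field of sets with invariant indicator, and let $e_n$ be a conditional median of $v_n$ given $\mathcal I$. The sequence $f_n=\min\{(v_n-e_n)_+,1\}$ is asymptotically invariant. By (S) and boundedness, $E|f_n-E(f_n\mid\mathcal I)|\to0$. Since $P(f_n=0\mid\mathcal I)\ge\frac12$,
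$$E|f_n-E(f_n\mid\mathcal I)|\ge E\{1_{\{f_n=0\}}E(f_n\mid\mathcal I)\}\ge\tfrac12Ef_n .$$
Thus $Ef_n\to0$. The negative parts are treated in the same way, and (13.1) follows.

Now suppose that $Xv_n\to F$ in $\mathcal F$. By (13.1), $\|v_n-v_l\|_0\to0$ as $n,l\to\infty$. Pass to a subsequence with $\|v_{n+1}-v_n\|_0<2^{-n}$. After subtracting suitable invariant functions, which does not change $Xv_n$, the $v_n$ converge almost everywhere to a finite function $v$. Lemma 1(a) gives $Xv=F$. Hence $X\mathcal W$ is closed.

*Step 3. If (S) fails, $X\mathcal W$ is of the first category in $\mathcal H$.*

We use the open mapping theorem in the following form (Rudin 1991, Theorem 2.11). A continuous linear map between complete metrizable topological vector spaces is open if its range is of the second category.

Suppose that $X\mathcal W$ is of the second category in $\mathcal H$, so that $X:\mathcal W\to\mathcal H$ is open. Let $(f_n)$ be asymptotically invariant, and take $w_n$ from Lemma 4. By openness there are $\tilde w_n\to0$ in $\mathcal W$ with $X\tilde w_n=Xw_n$. The functions $e_n=w_n-\tilde w_n$ are invariant, and $f_n-e_n\to0$ in measure along the subsequence. The argument applies to every subsequence, so $\|f_n\|_0\to0$. Thus (S) holds.

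When (S) fails, then, the generalized Bayes functions are of the first category in $\mathcal B$. Their trace on the dense subspace $\mathcal A$ is of the first category in $\mathcal A$. By Baire's theorem (b) fails. This completes the proof of the equivalences and of the category statement.

*Step 4. Priors on orbits.*

Let $\gamma$ be admissible. By Step 1 there are smooth $v_n$ with $Xv_n\to b$. By Lemma 1(a), along a subsequence,
$$v_n(T^i_tx)-v_n(x)\to\int_0^tb_i(T^i_sx)\,ds\quad\text{for almost every }(t,x).$$
Apply Lemma 3 to the relation "$v_n(x)-v_n(x')$ has a finite limit". Choose a point $x_L\in L\cap\Omega_0$ in each orbit $L$ which meets $\Omega_0$. Put $v(x)=\lim\{v_n(x)-v_n(x_L)\}$ on $L\cap\Omega_0$, and $v=0$ off $\Omega_0$. This function has the stated properties, and Theorem 1 is proved. $\square$

To prove Corollary 1, let $\Pi(x)$ record which members of a countable base of $\Omega$ meet the orbit of $x$. This map is Borel, since the union of the orbits meeting an open set is open. Two orbits with the same value of $\Pi$ have the same closure. If both are locally closed, each is open and dense in that closure, so they intersect and hence coincide. This proves the first assertion.

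Now let $\Pi$ separate the orbits, and let $(f_n)$ be asymptotically invariant. Let $x$ and $x'$ each have law $P$, with $\Pi(x)=\Pi(x')$, and let them be conditionally independent given this common value. Almost surely they lie in $\Omega_0$ and in the same orbit. Hence
$$E|f_n-E(f_n\mid\Pi)|\le E|f_n(x)-f_n(x')|\to0 .$$
Since $E(f_n\mid\Pi)$ is invariant, (S) holds. $\square$

### 14. PROOF OF THEOREMS 3 AND 4.

Let $(K_n)$ be a compact exhaustion of $\Omega$. If $\gamma$ is admissible, Lemma 5 gives $u_n\in\Phi$ with
$$u_n\ge n\text{ on }K_n,\qquad\sum_nI_\gamma(u_n)<\infty. \tag{14.1}$$

*Theorem 3.* Suppose that $\gamma=\gamma_g$ is admissible, and put $h_n=\min(1,u_ng^{-1/2})$. Then $h_n^2g\le u_n^2$ and $h_n\to1$. Also $h_n=1$ on $U$ for large $n$. The derivative $Xh_n$ equals $(2Xu_n-bu_n)/(2g^{1/2})$ on $\{u_n^2<g\}$ and vanishes elsewhere. So the integral in (iii) is at most $I_\gamma(u_n)/4$, which tends to $0$.

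Conversely, suppose that (i)–(iii) hold, and let $\gamma+\lambda$ be as good as $\gamma$. The function $u=h_ng^{1/2}$ is bounded with compact support, and $2Xu-bu=2g^{1/2}Xh_n$. So $u\in\mathcal W$ for large $n$, and Lemma 2 gives
$$\int h_n^2g\,|\lambda|_B^2\le16\int|Xh_n|_*^2\,g\to0 .$$
By Fatou's lemma $\lambda=0$.

It remains to show that (iii), together with $h_n=1$ on $U$, implies (ii) along a subsequence. Choose a subsequence for which the integrals in (iii) are summable. Along almost every trajectory, $\sum_n|Xh_n|_*^2\,g$ is locally integrable and $g$ agrees almost everywhere with a positive continuous function. By the Cauchy–Schwarz inequality, $h_n(T_t^ix)-h_n(x)\to0$ for almost every $(t,x)$. By Lemma 3, $h_n(x)-h_n(x')\to0$ for $x,x'$ in the same orbit and in a conull set $\Omega_0$.

The points whose orbits meet $U$ are covered by countably many open sets of the form $T_\omega(t,\cdot)^{-1}(U)$. As the maps $T_\omega(t,\cdot)$ preserve null sets, the orbit of almost every point meets $U\cap\Omega_0$. Hence $h_n\to1$ almost everywhere. $\square$

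*Theorem 4.* If $\gamma$ is admissible, (14.1) gives $\sum_nI_\gamma^\zeta(u_n)<\infty$ for almost every $\zeta$. This implies (5.2).

Conversely, assume (5.2), and let $\gamma+\lambda$ be as good as $\gamma$. For $u\in C_c^\infty(\Omega)$ and a Borel set $H$, the function $u\,1_H(\Pi)$ belongs to $\mathcal W$, with derivative $1_H(\Pi)Xu$. Applying Lemma 2 for every $H$ gives
$$\int u^2|\lambda|_B^2\,d\mu_\zeta\le4I_\gamma^\zeta(u)\quad\text{for almost every }\zeta. \tag{14.2}$$
For almost every $\zeta$, both $b$ and $\lambda$ lie in $L^2_{\rm loc}(\mu_\zeta)$. Both sides of (14.2) are then continuous in the $C^1$ norm on the functions supported in any $K_n$. By separability, one exceptional set serves for all $u$. Now (5.2) shows that $\lambda=0$ almost everywhere with respect to $\mu_\zeta$, for almost every $\zeta$. Hence $\lambda=0$. $\square$
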